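\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\UCB}{\mathsf{UCB}}
\newcommand{\Rstat}{R^\star_{\mathrm{stat}}}
\newcommand{\Rada}{R^\star_{\mathrm{ada}}}

\title{Near-Linear Dependence on the Number of Markets\\ in Bandit Targeted Marketing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A firm sells one product in $n$ markets for $T$ rounds. On each round it posts a common price, chooses a marketing expenditure for every market, and sees only the resulting demands. For monotonic demands chosen by an oblivious adversary, Huh, Vitercik and Kandasamy placed the minimax regret between $\Omega((nT)^{3/4})$ and $O(nT^{3/4}\log T)$, and left the power of $n$ open. We show that this power is one. For $\log n\le T^{1/8}$, the minimax regret lies between $\Omega\big(nT^{3/4}/\log^{3/16}(2n)\big)$ and $O(nT^{3/4})$.

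Each of these bounds is the exact rate of a neighboring model. For stationary and independent markets, we give a new algorithm that attains the lower bound, so the minimax regret is $\Theta\big(nT^{3/4}/\log^{3/16}(2n)\big)$ in the same range of $n$. Against an adaptive adversary, it is $\Theta(nT^{3/4})$ for all $n$ and $T$.
\end{abstract}

\section{Introduction}

A seller who does not know its demand curve must learn it from sales, and every experiment with a poor price loses revenue. For a single curve, this loss has been understood since the work of Kleinberg and Leighton~\cite{KL03}. Many sellers also advertise. They can vary their advertising from market to market, but often have to charge the same price everywhere. The merit of a price then depends on how well the advertising in every market can be tuned to it.

Huh, Vitercik and Kandasamy~\cite{HVK24} modeled this situation as the \emph{targeted marketing problem}. On round $t$, the firm picks a price $p_t$ and costs $c_{t,1},\dots,c_{t,n}$, observes demands $d_{t,1},\dots,d_{t,n}$, and earns $\sum_i(p_td_{t,i}-c_{t,i})$. Regret is measured against the best fixed price and costs. When expected demand rises with cost and falls with price, they proved an upper bound of $O(nT^{3/4}\log T)$ and a lower bound of $\Omega((nT)^{3/4})$. They posed the factor $n^{1/4}$ between the two as an open problem.

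The question is whether a firm benefits from scale. Each round yields $n$ observations at the same price. If the lower bound were tight, pooling these observations would shrink the regret per market polynomially in $n$. We show that, in the worst case, the benefit is at most a small power of $\log n$.

\subsection{Our contributions}

We prove the following results, which Table~\ref{tab:results} compares with earlier work.
\begin{enumerate}
\item In the model of~\cite{HVK24}, every algorithm has worst-case regret $\Omega(nT^{3/4}/\log^{3/16}(2n))$ whenever $\log n\le T^{1/8}$ (Theorem~\ref{thm:lower}). This is our main result. We also observe that a known semi-bandit method has regret $O(nT^{3/4})$ (Theorem~\ref{thm:upper}). The ratio between the upper and lower bounds thus drops from $n^{1/4}\log T$ to $\log^{3/16}(2n)$.
\item Our hard instances, like those of~\cite{HVK24}, are stationary and independent across markets. For this class we give an algorithm whose regret matches our lower bound up to an absolute constant (Theorem~\ref{thm:stationary}). Hence no instances of this kind can improve the exponent $3/16$.
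\item Against an adversary that reacts to the firm's past actions, the minimax regret is $\Theta(nT^{3/4})$ for all $n$ and $T$ (Theorem~\ref{thm:adaptive}).
\end{enumerate}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
Monotonic demands & Lower bound & Upper bound & Reference\\ \hline
Oblivious & $(nT)^{3/4}$ & $nT^{3/4}\log T$ & \cite{HVK24}\\ \hline
Oblivious & $nT^{3/4}/\log^{3/16}(2n)$ & $nT^{3/4}$ & Theorems~\ref{thm:upper}, \ref{thm:lower}\\ \hline
Stationary, independent & $nT^{3/4}/\log^{3/16}(2n)$ & $nT^{3/4}/\log^{3/16}(2n)$ & Theorems~\ref{thm:lower}, \ref{thm:stationary}\\ \hline
Adaptive & $nT^{3/4}$ & $nT^{3/4}$ & Theorem~\ref{thm:adaptive}\\ \hline
\end{tabular}
\caption{Bounds on the minimax regret, up to absolute constants. Entries containing $\log^{3/16}(2n)$ assume $\log n\le T^{1/8}$.}
\label{tab:results}
\end{table}

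\paragraph{Key challenges and insights.}
A lower bound for one market cannot simply be multiplied by $n$. If the markets share a best cost, the firm can divide the search for it among them. Giving each market its own best cost is not enough either: the best price then has slightly higher demand at a random cost, which an average over many markets detects. Once the price is known, the costs can be learned with regret $O(nT^{2/3})$. A hard instance must therefore hide the best price from every statistic that the firm can average over markets.

\paragraph{Algorithm and regret upper bound proof overview.}
For adversarial demands, we treat a discretized action as a set of $n$ triples (market, cost, price) and apply the semi-bandit method of~\cite{ABL14}. For stationary demands, we estimate the optimal profit at a price without learning the optimal costs. In each market we run $O(\log n)$ bandit routines on sparse, randomly shifted cost grids. A signed combination of their results has the bias of a grid that is $\log^2n$ times finer. Its variance is large, but averaging over markets controls it. Preliminary phases on a coarse grid keep the regret of these experiments small.

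\paragraph{Regret lower bound proof overview.}
Let $L\asymp\log n$, and take $K$ prices. We use two kinds of markets.
\begin{enumerate}
\item \emph{Signal markets} decide which price is best, by a margin of order $1/K$ per market. We draw their demands from priors with $L$ matching moments. Testing a single price then takes about $K^3/L$ rounds, even adaptively.
\item \emph{Toll markets} say nothing about the best price, but make testing expensive. Their best cost is one of $M$ levels and is redrawn in each of $M$ price blocks. A firm that visits all blocks loses about $1/M$ per market and round until it has spent about $M^4$ rounds.
\end{enumerate}
We choose $M^4\asymp K^4/L$, so that the toll is paid throughout the search. Per market, the firm loses either $T/K$ by giving up the search or $M^3$ by carrying it out. Balancing the two gives $T^{3/4}L^{-3/16}$.

\subsection{Related work}

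\paragraph{Dynamic pricing and marketing.}
The closest work is~\cite{HVK24}, and we know of no later improvement to its bounds. From~\cite{KL03,HVK24} we take the idea of adding small bumps to a demand curve with constant profit. Agrawal, Feng and Tang~\cite{AFT23} study pricing with advertising that informs buyers about product quality. Castiglioni, Lunghi and Marchesi~\cite{CLM26} obtain $\widetilde O(T^{7/10})$ regret for rewards built from a bivariate distribution function, which is a stronger requirement than coordinatewise monotonicity.

\paragraph{Bandit algorithms.}
Algorithm~\ref{alg:adv} is the method of Audibert, Bubeck and Lugosi~\cite{ABL14}, which extends~\cite{AB09}, written in follow-the-regularized-leader form. We claim only its application here. Lemma~\ref{lem:find} is the standard argument of Auer et al.~\cite{ACFS02}. The routine in Section~\ref{sec:stationary} uses an exploration bonus inversely proportional to the number of pulls, an idea of Simchi-Levi, Zheng and Zhu~\cite{SZZ22}.

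\paragraph{Polynomial methods in estimation.}
Moment-matched priors and polynomial estimators are established tools for nonsmooth functionals~\cite{LNS99,CL11} and for support size~\cite{VV11,WY19}, where they account for a logarithmic saving in samples. Our priors use quadratically spaced nodes, as in \v{S}palek's dual polynomial for OR~\cite{Spa08}, and our estimator uses a Jackson-type kernel. Estimation of the optimal value of a bandit problem is studied in~\cite{KVB20,LKPMB23,OVE26}. In our problem each sample has a cost that depends on the action in all markets, and this changes both the hard instances and the rate.

\section{Problem setting}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$ and $\|X\|_2=(\E X^2)^{1/2}$. Logarithms are natural unless a base is shown, and all hidden constants are absolute. The uniform cost and price grids are $\cC_K=\{1/K,2/K,\dots,1\}$ and $\cP_K=\{0,1/K,\dots,(K-1)/K\}$.

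\paragraph{Problem setting.}
We follow~\cite{HVK24}. An environment is a sequence of maps $D_1,\dots,D_T$ from $[0,1]^{n+1}$ to distributions on $[0,1]^n$, fixed before play begins. The firm knows $n$ and $T$. On round $t$, it uses its past observations and private randomness to choose $(c_t,p_t)\in[0,1]^{n+1}$, and observes $d_t\sim D_t(c_t,p_t)$. The mean of $d_{t,i}$ is a function $\overline d_{t,i}(c_{t,i},p_t)$ of the price and that market's own cost. The expected profit in market $i$ is
\[
f_{t,i}(c,p):=p\,\overline d_{t,i}(c,p)-c .
\]

\paragraph{Regret.}
The regret of an algorithm is
\begin{equation}\label{eq:regret}
R_T:=\sup_{(c,p)\in[0,1]^{n+1}}\E\sum_{t,i}f_{t,i}(c_i,p)-\E\sum_{t,i}(p_td_{t,i}-c_{t,i}).
\end{equation}
The first expectation matters only for an \emph{adaptive} adversary, which may choose $D_t$ after seeing the first $t-1$ rounds.

\paragraph{Assumptions.}
The first assumption is that of~\cite{HVK24}. The second describes a subclass of environments.

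\begin{assumption}[Monotonic demands]\label{ass:mono}
Every $\overline d_{t,i}(c,p)$ is non-decreasing in $c$ and non-increasing in $p$.
\end{assumption}

\begin{assumption}[Stationary, independent markets]\label{ass:stat}
There are distributions $D^{(i)}(c,p)$ on $[0,1]$ such that $D_t(c_1,\dots,c_n,p)=\bigotimes_iD^{(i)}(c_i,p)$ for all $t$.
\end{assumption}

Let $R^\star(n,T)$ be the minimax regret under Assumption~\ref{ass:mono}. Let $\Rstat(n,T)$ be the minimax regret under both assumptions, and $\Rada(n,T)$ the minimax regret against adaptive adversaries obeying Assumption~\ref{ass:mono}. Then $\Rstat\le R^\star\le\Rada$.

We use two facts repeatedly. First, under Assumption~\ref{ass:mono},
\begin{equation}\label{eq:round}
f_{t,i}(c',p')\ge f_{t,i}(c,p)-(c'-c)-(p-p')\qquad\text{for } c'\ge c,\ p'\le p,
\end{equation}
because $p'\overline d_{t,i}(c',p')\ge p'\overline d_{t,i}(c,p)$ and demands are at most one. Second, under Assumption~\ref{ass:stat}, $R_T$ is the expected sum of \emph{nonnegative} terms, namely the gaps in expected profit between the optimum and the actions played.

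\section{Targeted marketing with monotonic demands}\label{sec:mono}

Sections~\ref{sec:alg1} and~\ref{sec:ub1} give the upper bound. Section~\ref{sec:lb} proves our main result.

\subsection{Algorithm for monotonic demands}\label{sec:alg1}

Fix finite sets $\cC$ of costs and $\cP$ of prices. Let $\cX$ be the set of nonnegative arrays $x(i,c,p)$ on $[n]\times\cC\times\cP$ for which there is a distribution $y$ on $\cP$ with $\sum_cx(i,c,p)=y(p)$ for all $i$ and $p$. The entry $x(i,c,p)$ is the probability of posting price $p$ and spending $c$ in market $i$. Algorithm~\ref{alg:adv} optimizes over this polytope.

\begin{algorithm}[ht]
\caption{Algorithm for monotonic demands, after~\cite{ABL14}}\label{alg:adv}
\textbf{Inputs:} finite sets $\cC,\cP$ and a horizon $\tau$. Set $\eta=\sqrt{2/\tau}$.\\
\For{$t=1,\dots,\tau$}{
Let $x_t$ minimize $\langle x,\sum_{s<t}\widehat\ell_s\rangle-\frac2\eta\sum_{i,c,p}\sqrt{x(i,c,p)}$ over $\cX$, with price marginal $y_t$.\\
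Draw $p_t\sim y_t$, and then $c_{t,i}\sim x_t(i,\cdot,p_t)/y_t(p_t)$ for each $i$.\\
Observe $d_t$ and set $\widehat\ell_t(i,c,p)=\frac12(1-p_td_{t,i}+c_{t,i})\,\ind[(c_{t,i},p_t)=(c,p)]/x_t(i,c,p)$.
}
\end{algorithm}

\subsection{Regret upper bound for monotonic demands}\label{sec:ub1}

\begin{theorem}\label{thm:upper}
Let $K=\lceil T^{1/4}\rceil$. Under Assumption~\ref{ass:mono}, Algorithm~\ref{alg:adv} with inputs $(\cC_K,\cP_K,T)$ has $R_T\le14\,nT^{3/4}$, even against an adaptive adversary.
\end{theorem}

The theorem follows from the semi-bandit bound below, which we prove in Appendix~\ref{app:mono} for completeness.

\begin{lemma}[After~\cite{ABL14}]\label{lem:finite}
Against any adaptive adversary, the expected regret of Algorithm~\ref{alg:adv} relative to any fixed action in $\cC^n\times\cP$ is at most $6n\sqrt{|\cC||\cP|\tau}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
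Round the comparator's costs up to $\cC_K$ and its price down to $\cP_K$. By~\eqref{eq:round} and Lemma~\ref{lem:finite},
\begin{equation}\label{eq:gridregret}
R_T\le6nK\sqrt T+2nT/K .
\end{equation}
Now use $T^{1/4}\le K\le2T^{1/4}$.
\end{proof}

\subsection{Lower bound for monotonic demands}\label{sec:lb}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ such that, for all $n,T\ge1$ with $\log n\le T^{1/8}$,
\[
R^\star(n,T)\ \ge\ \Rstat(n,T)\ \ge\ c_0\,\frac{nT^{3/4}}{\log^{3/16}(2n)} .
\]
\end{theorem}

For larger $n$, one can use the bound $\Omega(nT^{2/3})$ of~\cite[Section~4.3]{HVK24}. Its instances ignore the costs and are non-increasing in price, so they satisfy Assumption~\ref{ass:mono}. When $\log n>T^{1/8}$ we have $T^{2/3}\ge T^{3/4}/\log^{2/3}n$. Thus $R^\star(n,T)$ equals $nT^{3/4}$ up to a power of $\log(2n)$ for \emph{all} $n$ and $T$.

We prepare the proof with three lemmas, whose proofs are in Appendix~\ref{app:mono}.

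\paragraph{Markets given by profit tables.}
Fix an integer $K$. Let $\eps=1/(16K)$ and $p^{(j)}=\frac34+\frac{j}{4K}$ for $j\in[K]$. A market with $H$ \emph{levels} has costs $c^{(k)}=\frac14+\frac{k}{4H}$ for $k\in[H]$. It is specified by a table
\begin{equation}\label{eq:table}
g:[H]\times[K]\to\Big[0,\frac1{16H}\Big]\qquad\text{with}\qquad g(k,j+1)\le g(k,j)+\eps .
\end{equation}
Its demand at $(c,p)$ is zero if $c<c^{(1)}$. Otherwise, round $c$ down to the nearest $c^{(k)}$ and $p$ up to the nearest $p^{(j)}$. The demand is then Bernoulli with mean $(c^{(k)}+g(k,j))/p^{(j)}$.

\begin{lemma}\label{lem:table}
Such a market satisfies Assumption~\ref{ass:mono}, and its expected profit at $(c^{(k)},p^{(j)})$ is $g(k,j)$. The Bernoulli means lie in $[\frac14,\frac34]$, and the demand distributions of two tables at the same action have KL divergence at most $H^{-2}$. When all markets have this form, any algorithm can be replaced, without lowering its expected profit, by one that plays only the costs $c^{(k)}$ and the prices $p^{(j)}$.
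\end{lemma}

\paragraph{Finding and detecting marked levels.}
Suppose that an unknown subset of $H$ levels is \emph{marked}. An \emph{$(H,m)$-experiment} has private randomness, independent of the marks, and adaptively probes levels at most $m$ times. Each probe comes with two numbers $\mu,\mu'\in[\frac14,\frac34]$, determined by the past observations and the private randomness, such that $\mathrm{KL}(\mathrm{Ber}(\mu)\|\mathrm{Ber}(\mu'))\le H^{-2}$. It returns a draw from $\mathrm{Ber}(\mu')$ if the probed level is marked, and from $\mathrm{Ber}(\mu)$ otherwise.

\begin{lemma}[After~\cite{ACFS02}]\label{lem:find}
Let $H\ge16$ and $m\le H^3/128$. If one uniformly random level is marked, then an $(H,m)$-experiment probes it at most $m/8$ times in expectation.
\end{lemma}

The next lemma says that, with about $L$ times fewer probes, the presence of a mark can be hidden up to an error exponentially small in $L$. Such an error can be summed over all markets.

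\begin{lemma}\label{lem:test}
For each integer $L\ge1$, there are distributions $\nu_0,\nu_1$ on $[0,385L^2]$ with $\nu_0(\{0\})\ge\frac{95}{96}$ and $\nu_1([1,\infty))=1$ for which the following holds. Let $H\ge3080L^2$ and $m\le H^3/(25000L)$. Draw $\Lambda\sim\nu_b$ and mark each level independently with probability $\Lambda/H$. Then the probability that a given $(H,m)$-experiment outputs ``yes'' differs by at most $\frac23\,2^{-L}$ between $b=0$ and $b=1$.
\end{lemma}

\paragraph{Proof of Theorem~\ref{thm:lower}.}
We may assume that $T$ exceeds any fixed constant. Indeed, consider the environment with demand $0$ in all markets and the one with demand $\ind[c\ge\frac12]$ in all markets. The gaps of any action in these two environments sum to at least $n/2$. The first round alone therefore gives
\begin{equation}\label{eq:trivial}
\Rstat(n,T)\ge n/4 .
\end{equation}

\paragraph{Step 1. [Parameters]}
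Set
\[
L=\lceil\log_2n\rceil+4,\quad r=\lfloor L^{1/4}\rfloor,\quad M=\lceil10^6\,T^{1/4}L^{-1/16}\rceil,\quad K=2rM,\quad m=\Big\lfloor\frac{K^3}{25000L}\Big\rfloor .
\]
The hypothesis on $n$ gives $L\le7T^{1/8}$. Hence $M\ge16$ and $K\ge10^6T^{1/4}\ge3080L^2$. In particular $m\ge K^3/(50000L)$. Since $L/16\le r^4\le L$, we obtain
\begin{equation}\label{eq:rm}
10^{-5}M^3\le rm\le M^3/128 .
\end{equation}
As $M^3=O(T^{3/4})$, we may assume $m\le T/2$. Both $M^3$ and $T/K$ are $\Theta(T^{3/4}L^{-3/16})$.

\paragraph{Step 2. [Baseline and alternative environments]}
Split the $K$ prices into $M$ blocks of $2r$ consecutive prices. Call the last $r$ prices of each block \emph{candidates}. We use $n_1=\lceil n/2\rceil$ signal markets and $n_2=\lfloor n/2\rfloor$ toll markets. Their tables are drawn before play begins. Given the tables, the markets are stationary and independent.

A toll market $i$ has $M$ levels. For each block $J$, it has an independent, uniformly random marked level $k_{i,J}$. If $j$ is the $s$-th price of block $J$, then
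\[
g_i(k,j)=\eps\min(s,r)\,\ind[k=k_{i,J}] .
\]
This satisfies~\eqref{eq:table}, since $r\eps=1/(32M)$. The best profit in this market is $r\eps$ at every candidate, and at most $r\eps$ at other prices.

A signal market has $K$ levels. Its table has $g_i(k,j)=\eps$ if level $k$ is marked at price $j$, and $g_i(k,j)=0$ otherwise. This also satisfies~\eqref{eq:table}. Only candidates carry marks. Let $X_j$ be the number of signal markets with at least one mark at price $j$. The best total profit from the signal markets at that price is $\eps X_j$.

For $b\in\{0,1\}$, let $\Pi_b$ be the following law for the marks at one price: each signal market independently draws $\Lambda\sim\nu_b$, and marks each level independently with probability $\Lambda/K$. By Lemma~\ref{lem:test},
\[
\E_{\Pi_0}X_j\le n_1/96,\qquad \E_{\Pi_1}X_j\ge(1-e^{-1})n_1\ge5n_1/8 .
\]
Let $\Pi_0'$ be $\Pi_0$ conditioned on $X_j\le n_1/4$. By Markov's inequality, $\Pi_0'$ and $\Pi_0$ are within $1/24$ in total variation.

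In the \emph{baseline}, each candidate independently draws its marks from $\Pi_0'$. In \emph{alternative $j$}, candidate $j$ uses $\Pi_1$ instead. Fix an algorithm that plays on the grid, and let $\PP_0$ and $\PP_j$ be the joint laws of tables and play. Every realization of the tables satisfies Assumptions~\ref{ass:mono} and~\ref{ass:stat}. It therefore suffices to bound the average regret from below under one of these laws.

\paragraph{Step 3. [Indistinguishability]}
Let $A_j$ be the event that candidate $j$ is posted more than $m$ times. We claim that
\begin{equation}\label{eq:close}
|\PP_j(A_j)-\PP_0(A_j)|\le\frac1{24}+n_1\cdot\frac23\,2^{-L}\le\frac1{12}.
\end{equation}
Replacing $\Pi_0'$ by $\Pi_0$ at price $j$ accounts for the term $1/24$. Next, change $\nu_0$ to $\nu_1$ at price $j$, one signal market at a time.

Consider the change in market $i$. Its marks at price $j$ are independent of all other marks, and they affect only the demands of market $i$ at price $j$. Simulate the algorithm and all other demands with private randomness. Stop and output ``yes'' if the algorithm is about to post price $j$ for the $(m+1)$-st time. By Lemma~\ref{lem:table}, this is a $(K,m)$-experiment. By Lemma~\ref{lem:test}, the change moves the probability of $A_j$ by at most $\frac23 2^{-L}$. This proves~\eqref{eq:close}.

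\paragraph{Step 4. [The cost of neglecting a candidate]}
Suppose that $\PP_0(A_j)\le1/4$ for some candidate $j$. Then $\PP_j(A_j)\le1/3$ by~\eqref{eq:close}. In alternative $j$, the best action at price $j$ earns $n_2r\eps+\eps X_j$, while any action at another price earns at most $n_2r\eps+\eps n_1/4$. Outside $A_j$, other prices are posted on at least $T/2$ rounds. As $X_j\le n_1$, the average regret under $\PP_j$ is at least
\[
\frac{\eps T}2\,\E_j\Big[\Big(X_j-\frac{n_1}4\Big)_+\ind[A_j^c]\Big]
\ge\frac{\eps T}2\Big(\frac{3n_1}8-\frac{3n_1}4\cdot\frac13\Big)=\frac{n_1T}{256K}.
\]

\paragraph{Step 5. [The cost of testing every candidate]}
Suppose instead that $\PP_0(A_j)>1/4$ for all $K/2$ candidates. Counting rounds gives $T>mK/8$. This is impossible when $n=1$, because then $L=4$, $r=1$ and $mK\ge2\cdot10^{-5}M^4\ge8T$. So $n\ge2$ and $n_2\ge n/3$.

In the baseline, a candidate maximizing $X_j$ attains the maximal total signal profit and the maximal profit $r\eps$ in every toll market at once. Hence the gap of an action in block $J$ is at least $r\eps$ times the number of toll markets $i$ in which it misses level $k_{i,J}$.

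Fix a block $J$ and a toll market $i$. Consider the first $rm$ rounds with a price in block $J$, or all such rounds if there are fewer. Their number is at least $m\sum_j\ind[A_j]$, where the sum is over the $r$ candidates in $J$. Its expectation is therefore at least $rm/4$.

The demands of market $i$ on these rounds form an $(M,rm)$-experiment for $k_{i,J}$, with everything else simulated as in Step~3. By~\eqref{eq:rm} and Lemma~\ref{lem:find}, at most $rm/8$ of these rounds use level $k_{i,J}$ in expectation. So at least $rm/8$ of them miss it in expectation. Summing over $i$ and $J$, the average regret under $\PP_0$ is at least
\[
n_2M\cdot\frac{rm}8\cdot r\eps=\frac{n_2\,rm}{256}\ge\frac{n_2M^3}{256\cdot10^5}.
\]

\paragraph{Step 6. [Wrap up]}
One of Steps 4 and 5 applies. Each gives regret $\Omega(nT^{3/4}L^{-3/16})$, and $L=\Theta(\log(2n))$. \qed

\section{Targeted marketing with stationary demands}\label{sec:stationary}

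We now match Theorem~\ref{thm:lower} under Assumptions~\ref{ass:mono} and~\ref{ass:stat}. Dropping the index $t$, let
\[
v_i(p)=\sup_cf_i(c,p),\qquad V(p)=\frac1n\sum_iv_i(p),\qquad V^\star=\sup_pV(p).
\]
These values lie in $[0,1]$. By~\eqref{eq:round}, $V(p')\ge V(p)-(p-p')$ for $p'\le p$.

\subsection{Algorithm for stationary demands}

If $n<e^{16}$, we run Algorithm~\ref{alg:adv} as in Theorem~\ref{thm:upper}, which already has the desired rate. From now on, assume $16\le\log n\le T^{1/8}$. In this section the parameters are
\[
L=\Big\lfloor\frac{\log n}{16}\Big\rfloor,\quad r=\lceil L^{1/4}\rceil,\quad M=\lceil T^{1/4}L^{-1/16}\rceil,\quad K=rM,\quad H=\Big\lceil\frac K{L^2}\Big\rceil,\quad m=HK^2 .
\]
Since $T^{1/4}\ge L^2$, we have $K\ge L^{2+3/16}$, and so
\begin{equation}\label{eq:params}
L^{3/16}\le H\le2K/L^2,\qquad r\le\min(M,n),\qquad 3Lrm\le6r^4M^3/L\le96M^3 .
\end{equation}

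\paragraph{A routine for one market.}
Fix a price and a set $S$ of costs. The routine $\UCB(S,\tau)$ runs for $\tau$ rounds. It gives a cost that has been played $s$ times the index
\[
(\text{its average realized profit})+\frac{\sqrt{\tau/|S|}}{s},
\]
with index $+\infty$ if $s=0$, and plays a cost of largest index. We need a second-moment bound on its regret.

\begin{lemma}\label{lem:ucb}
Let $\mu^\star$ be the best expected profit in $S$. Let $G$ be the sum, over the $\tau$ rounds, of $\mu^\star$ minus the expected profit of the cost played. Then $\|G\|_2\le13\sqrt{|S|\tau}$.
\end{lemma}

\paragraph{Extrapolation weights.}
The best of $l$ independent trials typically lies in the top $1/l$ fraction of their distribution. The weights below combine $3L$ trials so as to reach, in expectation, the top $O(1/L^2)$ fraction.

\begin{lemma}\label{lem:kernel}
There are real numbers $a_1,\dots,a_{3L}$ with $\sum_l|a_l|\le3^{6L}$ such that $\kappa(u):=\sum_la_l\,l(1-u)^{l-1}$ is a probability density on $[0,1]$, and
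\[
\sup_u\kappa(u)\le16L^2,\qquad\int_0^1u\,\kappa(u)\,du\le\frac{24}{L^2},\qquad\int_0^1\frac{\kappa(u)}{\sqrt{1-u}}\,du\le183 .
\]
In particular, $\sum_la_l=1$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:stat}.

\paragraph{Our method.}
Let $\pi_J=J/M$. For $J=0,\dots,M-1$, \emph{block $J$} consists of the $r$ prices in $\cP_K\cap[\pi_J,\pi_{J+1})$. Algorithm~\ref{alg:stat} discards poor blocks, estimates $V$ at the remaining prices, and learns costs precisely for only about a $1/L$ fraction of the prices. In Phases 2 and 3, the markets run their routines simultaneously with independent randomness. The algorithm halts when $T$ rounds have elapsed.

\begin{algorithm}[ht]
\caption{Algorithm for stationary demands}\label{alg:stat}
\textbf{Phase 1 (pilot).} Run Algorithm~\ref{alg:adv} with inputs $(\cC_M,\cP_M,M^4)$. Let $b$ be its realized profit per market and round. Let $p_0$ be the price on a uniformly random round.\\
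\textbf{Phase 2 (screening).} For each block $J$, post $\pi_J$ and run $\UCB(\cC_M,M^3)$ in every market. The \emph{shortfall} of this run is the running sum of $b-\frac1n\sum_i(p_td_{t,i}-c_{t,i})$. If it exceeds $18M^2$, end the run and discard $J$.\\
\textbf{Phase 3 (estimation).}\\
\For{each surviving block $J$}{
Post $\pi_{J+1}$ and run $\UCB(\cC_M,M^3)$ in every market. Let $\alpha_i$ be the cost that market $i$ used on a uniformly random round of this run.\\
\For{each price $p$ in block $J$}{
Post $p$ for $3L$ trials of $m$ rounds each. In trial $l$, market $i$ draws a fresh uniform $U\in[0,1]$ and runs $\UCB(S,m)$ on $S=\{\alpha_i\}\cup\{\min(1,(U+k)/H):k=0,\dots,H\}$. Let $Y_{i,l}$ be its average realized profit.\\
Set $\widehat V(p)=\frac1n\sum_i\sum_{l=1}^{3L}a_l\max(Y_{i,1},\dots,Y_{i,l})$.
}
}
\textbf{Phase 4 (exploitation).} Let $\cP'$ consist of $p_0$ and the $\lceil K/L\rceil$ prices with the largest estimates, or all estimated prices if there are fewer. Run Algorithm~\ref{alg:adv} with inputs $(\cC_K,\cP',T)$.
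\end{algorithm}

\emph{Design choices.} A sparse grid alone could lose about $L^2/K$ per round. Adding the cost $\alpha_i$ limits this loss. We learn $\alpha_i$ at the upper end of the block because, by~\eqref{eq:round}, its profit carries over to slightly lower prices. We screen at the lower end because that end is nearly as good as any price in the block.

\subsection{Regret upper bound for stationary demands}

\begin{theorem}\label{thm:stationary}
Let $16\le\log n\le T^{1/8}$. Under Assumptions~\ref{ass:mono} and~\ref{ass:stat}, Algorithm~\ref{alg:stat} has regret $O(nT^{3/4}/\log^{3/16}n)$. Consequently, for all $n,T\ge1$ with $\log n\le T^{1/8}$,
\[
\Rstat(n,T)=\Theta\Big(\frac{nT^{3/4}}{\log^{3/16}(2n)}\Big).
\]
\end{theorem}

\paragraph{Proof of Theorem~\ref{thm:stationary}.}
Gaps are nonnegative, so we may bound the regret of running all four phases to completion. For the analysis, generate the Phase 2 and Phase 3 runs of \emph{every} block in advance and at full length. The pilot, the Phase 2 runs and the Phase 3 runs are then independent, and $\widehat V(p)$ is defined for all $p\in\cP_K$. Throughout, regret is stated per market, that is, divided by $n$.

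\paragraph{Step 1. [The pilot]}
By~\eqref{eq:gridregret} with grid size $M$ and horizon $M^4$, the pilot has regret at most $8M^3$. Hence $\E[V^\star-b]$ and $\E[V^\star-V(p_0)]$ are at most $8/M$. Also, $b-V^\star$ is at most an average of $M^4$ martingale differences, each of variance at most $1/4$. So $\|(b-V^\star)_+\|_2\le M^{-2}$, and we obtain
\begin{equation}\label{eq:pilot}
\E[V^\star-V(p_0)]\le\frac8M,\qquad\E(V^\star-b)_+\le\frac9M,\qquad\PP\Big(b>V^\star+\frac1M\Big)\le\frac1{M^2}.
\end{equation}

\paragraph{Step 2. [Regret of screening and estimation]}
The shortfall grows by at most $2$ per round. By optional stopping and~\eqref{eq:pilot}, the regret of screening one block is at most
\[
18M^2+2+M^3\,\E(V^\star-b)_+\le29M^2 .
\]
So Phase 2 has regret at most $29M^3$. Let $q_J$ be the probability that block $J$ survives. A surviving block has posted $\pi_J$ for $M^3$ rounds, so the same bound gives
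\begin{equation}\label{eq:survive}
q_J\,(V^\star-V(\pi_J))\le29/M .
\end{equation}

Now consider Phase 3 for block $J$, which lasts at most $97M^3$ rounds by~\eqref{eq:params}. By~\eqref{eq:round} and Lemma~\ref{lem:ucb}, the expected profit per round of its first run in market $i$ is
\[
\E f_i(\alpha_i,\pi_{J+1})\ge v_i(\pi_{J+1})-14/M .
\]
Lowering the price within the block loses at most $1/M$ at cost $\alpha_i$. A trial loses, in expectation, at most a further $13\sqrt{(H+2)/m}\le23/K$ per round relative to $\alpha_i$. Thus the regret of Phase 3 is at most
\[
97M^3\sum_Jq_J\Big[\big(V^\star-V(\pi_J)\big)+\Big(V(\pi_J)-V(\pi_{J+1})+\frac{38}M\Big)\Big].
\]
By~\eqref{eq:survive}, the first terms contribute at most $29$ to the sum. The second terms are nonnegative, so we may replace $q_J$ by $1$ there, after which they telescope to at most $39$. Hence Phase 3 has regret $O(M^3)$.

\paragraph{Step 3. [Accuracy of the estimates]}
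Let $e(p)=\widehat V(p)-\E\widehat V(p)$. We show that, for every $p\in\cP_K$,
\begin{equation}\label{eq:accuracy}
|\E\widehat V(p)-V(p)|=O(1/K),\qquad\|e(p)\|_2=O\big(1/(LK)\big).
\end{equation}
Fix a market $i$ and condition on $\alpha_i$. The deficits $X_l=v_i(p)-Y_{i,l}$ are then i.i.d. Put
\[
Z_i=\sum_la_l\min(X_1,\dots,X_l).
\]
Since $\sum_la_l=1$, we have $V(p)-\widehat V(p)=\frac1n\sum_iZ_i$. Let $Q$ be the quantile function of $X_1$. The minimum of $l$ independent uniform variables has density $l(1-u)^{l-1}$, so
\[
\E Z_i=\int_0^1\kappa(u)Q(u)\,du .
\]

Write $X_1=\gamma+G/m-\xi$. Here $\gamma=v_i(p)-\max_{c\in S}f_i(c,p)\ge0$, the variable $G\ge0$ is as in Lemma~\ref{lem:ucb}, and $\xi$ is the average noise in the realized profits. Given the shift $U$, Hoeffding's lemma yields $\E e^{\lambda\xi}\le e^{\lambda^2/(8m)}$ for all $\lambda$, and Lemma~\ref{lem:ucb} yields $\|G/m-\xi\|_2\le24/K$.

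For any cost $c$, the distance from $c$ up to the next point of $S$ is at most a uniform variable on $[0,1/H]$. Apply~\eqref{eq:round} along a sequence of costs whose profits tend to $v_i(p)$. This gives $\PP(\gamma\le u/H)\ge u$ for all $u\in[0,1]$.

For $u\le1/2$, Chebyshev's inequality given $U$ now shows that $\PP(X_1\le2u/H+48/K)\ge2u\cdot\frac34\ge u$. For $u>1/2$, it shows that $X_1$ exceeds $1/H+24/(K\sqrt{1-u})$ with probability at most $1-u$. In both cases,
\[
Q(u)\le\frac{2u}H+\frac{48}{K\sqrt{1-u}} .
\]
Lemma~\ref{lem:kernel} and $HL^2\ge K$ give $\E Z_i\le O(1/K)$.

For the other direction, use $X_1\ge-\xi$ and Jensen's inequality. For $\lambda>0$,
\[
e^{-\lambda\E Z_i}\le\int_0^1\kappa(u)e^{-\lambda Q(u)}du\le16L^2\,\E e^{\lambda\xi}\le16L^2e^{\lambda^2/(8m)} .
\]
Optimizing over $\lambda$ gives $-\E Z_i\le K^{-1}\sqrt{\log(16L^2)/(2H)}$, which is $O(1/K)$ because $H\ge L^{3/16}$. Averaging over $\alpha_i$ and $i$ proves the first part of~\eqref{eq:accuracy}.

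Finally, $\|X_1\|_2\le1/H+24/K\le25L^2/K$, so $\|Z_i\|_2\le3^{6L}\cdot75L^3/K$. This bound holds for every $\alpha_i$, and hence unconditionally. The prices in the Phase 3 runs of a block follow a fixed schedule, so the $Z_i$ are independent by Assumption~\ref{ass:stat}. As $\sqrt n\ge e^{8L}$ and $3^6e^{-8}<1/4$, we get $\|e(p)\|_2\le75L^34^{-L}/K$. This proves the second part.

\paragraph{Step 4. [Quality of the shortlist]}
Let $\delta=V^\star-\max_{p\in\cP'}V(p)$. We show that $\E\delta=O(1/K)$. Let $p^\circ$ maximize $V$ over $\cP_K$, and let $J$ be its block. Then $V(p^\circ)\ge V^\star-1/K$. Since $p^\circ-\pi_J\le1/M-1/K$, we also have $V(\pi_J)\ge V^\star-1/M$.

Suppose that $J$ survives. Either $p^\circ\in\cP'$, or $\lceil K/L\rceil$ prices in $\cP'$ have estimates at least $\widehat V(p^\circ)$. In the second case, consider the one with the smallest $|e(p)|$. In either case,~\eqref{eq:accuracy} gives
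\[
\delta\le O(1/K)+|e(p^\circ)|+\frac LK\sum_{p\in\cP_K}|e(p)| ,
\]
and the right side has expectation $O(1/K)$.

It remains to handle the event that $J$ is discarded. In the full-length screening run of $J$, let $\overline G$ be the average over markets of the variables $G$ from Lemma~\ref{lem:ucb}. By independence, $\E\overline G\le13M^2$ and $\mathrm{Var}(\overline G)\le169M^4/n$. Let $N$ be the largest absolute partial sum of the noise in the per-market average profit during this run. By the inequalities of Chebyshev and Kolmogorov, the event
\[
B=\{\overline G>14M^2\}\cup\{N>M^2\}
\]
has probability at most $169/n+1/M$. It is independent of the pilot.

At price $\pi_J$, the best costs in $\cC_M$ earn at least $V^\star-2/M$ per market. If $b\le V^\star+1/M$ and $B$ does not occur, the shortfall therefore never exceeds $3M^2+\overline G+N\le18M^2$, and $J$ survives. Since $p_0\in\cP'$, \eqref{eq:pilot} gives
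\[
\E\big[\delta\,\ind[J\text{ is discarded}]\big]\le\frac1{M^2}+\frac8M\Big(\frac{169}n+\frac1M\Big)=O(1/K),
\]
where the last step uses $K=rM$ and $r\le\min(M,n)$.

\paragraph{Step 5. [Wrap up]}
We have $|\cP'|\le3K/L$. By Lemma~\ref{lem:finite} and~\eqref{eq:round}, Phase 4 has regret at most $T\,\E\delta+T/K+6K\sqrt{3T/L}$. Altogether,
\[
R_T/n=O\big(M^3+T/K+K\sqrt{T/L}\big)=O\big(T^{3/4}L^{-3/16}\big).
\]
The statement about $\Rstat$ follows from this bound and Theorems~\ref{thm:upper} and~\ref{thm:lower}. \qed

\section{Variations of the targeted marketing problem}

\paragraph{1. Adaptive demands.}
Demand may react to the firm's past actions, for instance when a campaign loses its effect after repeated use. In this setting, having more markets does not improve the order of the regret per market.

\begin{theorem}\label{thm:adaptive}
For all $n,T\ge1$, we have $\Rada(n,T)=\Theta(nT^{3/4})$.
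\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, \eqref{eq:trivial} lets us assume $T\ge64$. Let $K=\lceil16T^{1/4}\rceil\le T$ and $m=\lceil2T/K\rceil$. Then $Km\le3T$ and $m\le K^3/128$.

Use $n$ markets with $K$ levels, as in Section~\ref{sec:lb}. For each market $i$ and price $j$, draw an independent uniform level $k_{i,j}$. On each round, the adversary sets $g_i(k,j)=\eps\,\ind[k=k_{i,j}]$ if price $j$ has so far been posted fewer than $m$ times, and $g_i(k,j)=0$ otherwise. Here posted prices are counted after rounding up. Demands are drawn independently across markets. These tables satisfy~\eqref{eq:table}, and we may again assume that the firm plays on the grid.

At most $T/m\le K/2$ prices are ever posted $m$ times. So the $K$ fixed actions that use price $j$ with levels $(k_{i,j})_i$ earn at least $n\eps T/2$ on average over $j$. For every draw of the levels, the first term of~\eqref{eq:regret} is therefore at least $n\eps T/2$.

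By Lemma~\ref{lem:find}, applied to each pair $(i,j)$, the firm's expected profit averaged over the levels is at most $nK\eps m/8\le3n\eps T/8$. Some draw of the levels thus gives regret at least $n\eps T/8=nT/(128K)$.
\end{proof}

\paragraph{2. Profit-maximizing A/B tests.}
In this variant from~\cite{HVK24}, each market chooses among $M$ marketing alternatives with costs in $[0,1]$, and demand is non-increasing in price. The proof of Lemma~\ref{lem:finite} applies unchanged when $\cC$ is the set of alternatives. For $M\le T$, the price grid $\cP_K$ with $K=\lceil(T/M)^{1/3}\rceil$ gives regret at most $6n\sqrt{MKT}+nT/K=O(nM^{1/3}T^{2/3})$. The bound stated in~\cite{HVK24} is $O(n\sqrt M\,T^{2/3}\log(MT))$.

\section{Conclusion}

The minimax regret of targeted marketing with monotonic demands is linear in the number of markets, up to a power of $\log n$. We found its order exactly for adaptive demands, and for stationary, independent markets with $\log n\le T^{1/8}$. The oblivious model lies between these two, and for it a factor of $\log^{3/16}(2n)$ remains undetermined. By Theorem~\ref{thm:stationary}, a stronger lower bound in this range would have to use demands that vary over time or noise that couples the markets.

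\appendix

\section{Proofs omitted from Section~\ref{sec:mono}}\label{app:mono}

\subsection{Lemma for the regret upper bound}

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
Write $a=(i,c,p)$ and $N=|\cC||\cP|$. By Cauchy--Schwarz, $\sum_a\sqrt{x(a)}\le n\sqrt N$ on $\cX$. Let $F_t$ be the objective on round $t$, and let $\Phi_t=F_t(x_t)$. The minimizer $x_t$ is strictly positive, because $\cX$ contains a positive point and $-\sqrt x$ has slope $-\infty$ at zero. First-order optimality gives, for $x\in\cX$,
\[
F_t(x)\ge\Phi_t+\sum_a\frac{(\sqrt{x_t(a)}-\sqrt{x(a)})^2}{\eta\sqrt{x_t(a)}} .
\]
For $z>0$ and $x,\ell\ge0$, we have $z-x\le2\sqrt z(\sqrt z-\sqrt x)$, and hence
\[
\ell(z-x)-\frac{(\sqrt z-\sqrt x)^2}{\eta\sqrt z}\le\eta z^{3/2}\ell^2 .
\]
Since $F_{t+1}(x)=F_t(x)+\langle x,\widehat\ell_t\rangle$, the two displays imply
\[
\Phi_{t+1}\ge\Phi_t+\langle x_t,\widehat\ell_t\rangle-\eta\sum_ax_t(a)^{3/2}\widehat\ell_t(a)^2 .
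\]
Let $u\in\cX$ be the indicator array of the comparator. Then $\Phi_{\tau+1}\le\sum_t\langle u,\widehat\ell_t\rangle$ and $\Phi_1\ge-2n\sqrt N/\eta$. Given the past and $D_t$, the variable $\widehat\ell_t(a)$ has mean $\frac12(1-f_{t,i}(c,p))$ and second moment at most $1/x_t(a)$. Summing over $t$ and taking expectations, half the regret is at most
\[
2n\sqrt N/\eta+\eta\tau n\sqrt N=2\sqrt2\,n\sqrt{N\tau}.\qedhere
\]
\end{proof}

\subsection{Lemmas for the regret lower bound}

\begin{proof}[Proof of Lemma~\ref{lem:table}]
Consecutive costs differ by $1/(4H)$, which exceeds the range of $g$. So the mean demand increases with $k$. Since $c^{(k)}\ge1/4$ and $p^{(j)}\le1$,
\[
(c^{(k)}+g(k,j))\,p^{(j+1)}\ge(c^{(k)}+g(k,j))\,p^{(j)}+\eps\ge(c^{(k)}+g(k,j+1))\,p^{(j)} .
\]
So the mean demand is non-increasing in $j$. The formula for the profit is immediate.

The means lie between $\frac14$ and $(\frac12+\frac1{16})/\frac34=\frac34$. Two tables give means $\mu,\mu'$ with $|\mu-\mu'|\le1/(12H)$. The KL divergence is at most $(\mu-\mu')^2/(\mu'(1-\mu'))\le H^{-2}$.

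Rounding costs down and the price up to the grid preserves the law of the demands and does not lower the profit. A cost below $c^{(1)}$ earns at most zero. It can be replaced by $c^{(1)}$, which earns at least zero in expectation, while reporting zero demand to the original algorithm.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:find}]
Let $N_k$ count the probes of level $k$. Write $\E_k$ for expectation when $k$ is marked, and $\E_\emptyset$ when no level is marked. The chain rule for KL divergence and Pinsker's inequality give
\[
\E_kN_k\le\E_\emptyset N_k+m\sqrt{\E_\emptyset N_k/(2H^2)} .
\]
Average over $k$, and use $\sum_kN_k\le m$ and Jensen's inequality. The result is at most $m/H+m\sqrt{m/(2H^3)}\le m/8$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
We construct priors with $L$ matching moments. We then show that the probability of ``yes'' is close to a polynomial of degree $L$ in $\Lambda$.

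\textbf{Step 1. [The priors]}
Let $\beta=384$ and $x_j=1+\beta j^2$ for $j=0,\dots,L$. By Lagrange interpolation, every polynomial $P$ of degree at most $L$ satisfies
\begin{equation}\label{eq:lagrange}
P(0)=\sum_{j=0}^Lw_jP(x_j),\qquad w_j=\prod_{k\ne j}\frac{x_k}{x_k-x_j}.
\end{equation}
We have $w_0>0$. For $j\ge1$,
\[
|w_j|=\frac1{\beta j^2}\prod_{k\in[L]\setminus\{j\}}\frac{k^2}{|k^2-j^2|}\Big(1+\frac1{\beta k^2}\Big)
\le\frac{e^{2/\beta}}{\beta j^2}\cdot\frac{2(L!)^2}{(L-j)!\,(L+j)!}\le\frac{2e^{2/\beta}}{\beta j^2}.
\]
Hence $\sum_{j\ge1}|w_j|\le4/\beta=1/96$. Taking $P=1$ shows that $W:=\sum_j(w_j)_+$ equals $1+\sum_j(-w_j)_+$. Define
\[
\nu_0=\frac1W\Big(\delta_0+\sum_j(-w_j)_+\delta_{x_j}\Big),\qquad\nu_1=\frac1W\sum_j(w_j)_+\delta_{x_j},
\]
where $\delta_x$ is a point mass. These distributions have the stated supports, and $\nu_0(\{0\})=1/W\ge95/96$. By~\eqref{eq:lagrange}, their moments agree up to order $L$.

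\textbf{Step 2. [A bound in the complex plane]}
Let $\phi(q)$ be the probability of ``yes'' when each level is marked independently with probability $q$. Let $Z_k>0$ be the product, over the probes of level $k$, of the likelihood ratio of $\mathrm{Ber}(\mu')$ to $\mathrm{Ber}(\mu)$. Relative to no marks, a marked set $S$ has likelihood ratio $\prod_{k\in S}Z_k$. Averaging over $S$ gives
\[
\phi(q)=\E_\emptyset\Big[\ind[\text{yes}]\prod_{k=1}^H\big(1+q(Z_k-1)\big)\Big].
\]
This is a polynomial in $q$. We claim that
\begin{equation}\label{eq:complex}
|\phi(q)|\le\exp(10|q|m/H^2)\qquad\text{for all complex $q$ with }|q|\le1/2 .
\end{equation}
For $z>0$, define
\[
h(z)=z-1-\log z,\qquad\psi(z)=1+(z-1)\operatorname{Re}q+5|q|\,h(z).
\]
From $h(z)=\int_1^z\frac{t-1}t\,dt$ we get $h(z)\ge(z-1)^2/(2\max(1,z))$. This yields two properties of $\psi$.
\begin{enumerate}
\item $|1+q(z-1)|\le\psi(z)$. Indeed, every complex $\zeta$ satisfies $|1+\zeta|\le1+\operatorname{Re}\zeta+\min(|\zeta|^2/2,\,2|\zeta|)$. Take $\zeta=q(z-1)$. For $z\le5$ use $(z-1)^2/2\le5h(z)$, and for $z\ge5$ use $2(z-1)\le5h(z)$.
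\item $\psi(z)\ge1/2$. For $z\le2$, we have $\psi(z)\ge1-|q|$. For $z\ge2$, we have $5h(z)\ge z-1$, so $\psi(z)\ge1$.
\end{enumerate}
Now follow the running product $\prod_k\psi(Z_k)$ when no level is marked. It starts at $1$. A probe of level $k$ changes only $Z_k$. In conditional expectation, it leaves $Z_k$ unchanged and lowers $\log Z_k$ by at most $H^{-2}$. So it raises $\psi(Z_k)$ by at most
\[
5|q|/H^2\le(10|q|/H^2)\,\psi(Z_k)
\]
in conditional expectation, by property~2. After at most $m$ probes, $\E_\emptyset\prod_k\psi(Z_k)\le(1+10|q|/H^2)^m$. Property~1 now gives~\eqref{eq:complex}.

\textbf{Step 3. [Truncation]}
Let $\rho=1540L^2/H\le1/2$. On the circle $|q|=\rho$, \eqref{eq:complex} gives
\[
|\phi(q)|\le\exp(15400L^2m/H^3)\le e^{0.616L}\le2^L .
\]
By Cauchy's estimate, the coefficient of $q^l$ in $\phi$ has modulus at most $2^L\rho^{-l}$. Under either prior, $0\le\Lambda/H\le\rho/4$. So the terms of $\phi(\Lambda/H)$ of degree above $L$ sum to at most $2^L\sum_{l>L}4^{-l}=2^{-L}/3$ in absolute value. The remaining terms have the same expectation under $\nu_0$ and $\nu_1$. The two probabilities therefore differ by at most $\frac23 2^{-L}$.
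\end{proof}

\section{Proofs omitted from Section~\ref{sec:stationary}}\label{app:stat}

\begin{proof}[Proof of Lemma~\ref{lem:ucb}]
Let $k=|S|$ and $w=\sqrt{\tau/k}$. Since $G\le2\tau$, we may assume $k\le\tau$. Draw an infinite i.i.d.\ sequence of profits for each cost $c$ in advance. Let $\Sigma_c(s)$ be the centered sum of the first $s$ of them, and let $\Delta_c\le2$ be the gap of $c$ to $\mu^\star$. The profits of one cost lie in an interval of length one. For $u,x>0$, Hoeffding's lemma and the maximal inequality for the supermartingales $\exp(\pm8x\Sigma_c(s)-8x^2s)$ give
\begin{equation}\label{eq:line}
\PP\big(\exists s:\ \pm\Sigma_c(s)\ge u+xs\big)\le e^{-8ux}
\end{equation}
for each sign.

Let $c^\star$ be a best cost, and let $\Gamma=\sup_{s\ge1}\big((-\Sigma_{c^\star}(s)-w)/s\big)_+$. The index of $c^\star$ never falls below $\mu^\star-\Gamma$. By~\eqref{eq:line}, $\PP(\Gamma>x)\le e^{-8wx}$, so $\|\Gamma\|_2\le1/w$.

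For each $c$ with $\Delta_c>1/w$, let $W_c=\sup_{s\ge0}(\Sigma_c(s)-s\Delta_c/4)$. By~\eqref{eq:line}, $\PP(W_c>u)\le e^{-2u\Delta_c}$, so $\|W_c\|_2\le w$.

Suppose that a cost with $\Delta_c>\max(2\Gamma,1/w)$ is chosen after $s\ge1$ earlier plays. Its index is at least $\mu^\star-\Gamma$, so $\Sigma_c(s)+w\ge s\Delta_c/2$. This implies $s\Delta_c\le4(w+W_c)$. Such a cost therefore contributes at most $4w+4W_c+2$ to $G$. All other costs together contribute at most $\tau(2\Gamma+1/w)$. By the triangle inequality,
\[
\|G\|_2\le3\tau/w+k(8w+2)\le13\sqrt{k\tau}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
Write $u=\sin^2\theta$ with $\theta\in[0,\pi/2]$, and let
\[
\varphi(u)=\Big(\frac{\sin L\theta}{L\sin\theta}\Big)^6=\frac{U_{L-1}(\cos\theta)^6}{L^6},\qquad\kappa=\frac{\varphi}{\int_0^1\varphi},
\]
where $U_j$ is the Chebyshev polynomial of the second kind. Then $0\le\varphi(u)\le\min(1,(L^2u)^{-3})$. If $u\le L^{-2}$, then $L\theta\le\pi/2$, and so $\varphi(u)\ge(2/\pi)^6\ge1/16$. Hence $\int_0^1\varphi\ge1/(16L^2)$ and
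\[
\kappa(u)\le16L^2\min\big(1,(L^2u)^{-3}\big).
\]
This gives the bound on $\sup\kappa$, and
\[
\int_0^1u\,\kappa(u)\,du\le16L^2\Big(\frac1{2L^4}+\frac1{L^4}\Big)=\frac{24}{L^2}.
\]
It also gives $\kappa\le128$ on $[\frac12,1]$, so $\int_0^1\kappa(u)(1-u)^{-1/2}du\le\sqrt2+128\sqrt2\le183$.

The polynomial $U_{L-1}^6$ is even and $\cos^2\theta=1-u$. So $\kappa$ is a polynomial of degree $3(L-1)$ in $1-u$, and we define $la_l$ to be its coefficient of $(1-u)^{l-1}$. By the recurrence $U_{j+1}(x)=2xU_j(x)-U_{j-1}(x)$, with $U_0=1$ and $U_1=2x$, the absolute values of the coefficients of $U_{L-1}$ sum to at most $3^{L-1}$. Therefore $\sum_l|a_l|\le16L^{-4}3^{6(L-1)}\le3^{6L}$.
\end{proof}

\end{document}
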